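# The limits of wavelet denoising followed by principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate denoiser of Aminghafari, Cheze and Poggi thresholds $p$ signals one at a time and then applies principal component analysis (PCA). We determine how much such a scheme can achieve when the signals have length $n$, lie in a ball of $B^\alpha_{r,q}$ with $\alpha>(1/r-1/2)_+$, and span at most $d$ dimensions. For well-conditioned Gaussian noise, large $n$, and $p$ at most a small power of $n$, the best worst-case risk has order
$$d\,n^{1/(2\alpha+1)}(p/d)^{2/(s(2\alpha+1))},\qquad s=\min(r,2).$$
The lower bound allows arbitrary univariate denoisers. It also allows PCA to be replaced by any linear recombination, even one chosen with knowledge of the signals. For $d=1$ and $r<2$, this risk exceeds the minimax risk by the factor $p^{(2/r-1)/(2\alpha+1)}$, and performing PCA before the thresholding removes the loss.

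*Keywords:* Multivariate denoising; Wavelets; PCA; Lower bounds; Besov balls

## 1. Introduction

Wavelet thresholding exploits the regularity of each signal in time, while PCA exploits linear relations between signals. Aminghafari et al. (2006) combine the two. They rotate the channels according to the noise covariance, threshold each rotated channel, and apply PCA to the approximation coefficients or to the reconstructed signals. In one of their experiments the final PCA lowers the error from 1.722 to 1.217. Their theory covers only the procedure without PCA, and they leave a study of the decomposition level for future work.

This paper finds the largest worst-case improvement that any procedure of this form can give. Recall that for one signal of length $n$, in a Besov ball of radius $C$ and regularity $\alpha$, the minimax sum of squared errors at noise level $\sigma$ has order $\sigma^2N_u$ for large $n$, where
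$$N_u=(nC^2/\sigma^2)^{1/(2\alpha+1)}$$
(Donoho and Johnstone, 1998). Now take $p$ proportional signals in white noise, with $r<2$ and $p$ at most a small power of $n$. We show that denoising followed by linear recombination can reach the order $\sigma^2N_u\,p^{2/(r(2\alpha+1))}$ and no better, whereas the minimax order is $\sigma^2N_u\,p^{1/(2\alpha+1)}$.

The closest earlier work concerns the averaging of local estimators. Averages of undersmoothed estimators can be rate optimal on ellipsoids and hyperrectangles (Zhang et al., 2015; Szabó and van Zanten, 2019). Losses due to averaging are known for particular local estimators (Shamir et al., 2014; Dobriban and Sheng, 2021). For arbitrary local estimators and *fixed* weights, a lower bound amounts to a bias–variance trade-off, and the inequalities of Derumigny and Schmidt-Hieber (2023) apply.

These arguments do not cover PCA, whose weights depend on all the data. Data-dependent weights may cancel the leading parts of several outputs and expose whatever the denoisers have stored at a smaller scale. Communication bounds, such as those of Zaman and Szabó (2022), do not apply either, since a denoiser may return its whole input. Our main contribution is a lower bound on the distance from the signal to the entire *linear span* of the outputs. We know of no earlier bound of this kind for arbitrary denoisers.

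Section 2 defines the class of procedures and proves the lower bound. It also shows that, for a two-point prior and a fixed number of outputs, oracle weights are asymptotically no better than fixed ones, even in the constant. Section 3 attains the lower bound by thresholding followed by PCA. It then shows that for rank one the opposite order attains the minimax rate.

## 2. Denoising followed by linear mixing

### 2.1. Procedure

We observe the $n\times p$ matrix
$$X=F+\varepsilon,$$
where $n$ is a power of 2 and the rows of $\varepsilon$ are independent $N(0,\Sigma)$ vectors. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{op}$ for the operator norm. The risk is $R(F,\hat F)=E\|\hat F-F\|^2$.

Let $W$ be a complete orthogonal wavelet transform. Its rows form blocks $j=0,\dots,\log_2n-1$, numbered from coarse to fine. Block $j\ge1$ has $2^j$ rows, and block 0 has two, including the scaling coefficient. We write $X_{[j]}$ for block $j$ of $WX$.

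Fix $0<r,q\le\infty$, put $s=\min(r,2)$, and assume that
$$\gamma=s(\alpha+1/2)-1>0 .$$
This includes the range $\alpha>1/r$ of Aminghafari et al. (2006). We use the sequence form of the Besov ball,
$$\mathcal F_C=\Big\{f\in\mathbb R^n:\ \big\|\big(2^{j(\alpha+1/2-1/r)}\|f_{[j]}\|_{\ell_r}\big)_j\big\|_{\ell_q}\le C\sqrt n\Big\}.$$
For $1\le d\le p$, let $\mathcal F_C(p,d)$ be the set of $n\times p$ matrices of rank at most $d$ whose columns lie in $\mathcal F_C$. The rate will be expressed through
$$N_*=N_u\,(p/d)^{2/(s(2\alpha+1))}.\tag{1}$$
The letter $K$ denotes constants depending only on $\alpha$ and $r$.

A *denoise-then-mix procedure with $L$ outputs per channel* is any estimator of the following form.

- *Step* 1: Choose an orthogonal $p\times p$ matrix $V$.
- *Step* 2: To each column of $XV$, apply $L$ measurable maps $\mathbb R^n\to\mathbb R^n$, which may differ between columns. Collect the results in an $n\times pL$ matrix $\check X$.
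- *Step* 3: Return any $\hat F$ such that, for each $j\ge1$, the columns of $\hat F_{[j]}$ are linear combinations of the columns of $\check X_{[j]}$.

The matrix $V$ and the maps may depend on $\Sigma$, on the parameters of the class, on the finest block of $WX$, and on external randomization. The coefficients in Step 3 may depend on $j$, on all the data, and even on $F$.

All the procedures proposed by Aminghafari et al. (2006) have this form with $L=1$. Indeed, their rotation and thresholds are computed from the finest details. Their inverse rotation and PCA steps multiply each block $j\ge1$ on the right, since centring affects only block 0. The multiscale PCA of Bakshi (1998), as they describe it, is also included. Larger $L$ allows a bank of thresholds or wavelets for each channel. Joint nonlinear shrinkage of several channels (Chaux et al., 2008; Luisier and Blu, 2008) is not of this form.

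### 2.2. Theoretical results

We first study a problem with a single block, and then return to Besov balls.

#### 2.2.1. Distance to the span of the outputs

Let $\beta\in\{0,1\}^N$ have independent Bernoulli($\nu$) entries, with $0<\nu\le1/2$. Channel $i$ observes
$$Y_i=\mu_i\beta+Z_i,\qquad 1\le i\le p,\tag{2}$$
where the $Z_i$ are independent standard Gaussian vectors, independent of $\beta$. It returns an $N\times L$ matrix $G_i(Y_i)$. Let $\mathcal S$ be the span of the columns of all the $G_i$, and set
$$D_{N,L}=\inf_{G_1,\dots,G_p}\frac{E\,\mathrm{dist}(\beta,\mathcal S)^2}{N\nu(1-\nu)}.$$
Define
$$\chi_m=\frac{\beta_m-\nu}{\sqrt{\nu(1-\nu)}},\qquad h_i(y)=E(\chi_1\mid Y_{i1}=y),\qquad \rho_i=\|h_i\|_{L^2}<1,$$
where norms refer to the law of $Y_{i1}$. Then
$$\sum_i\rho_i^2\le\sum_i\|h_i\|_{L^4}^2\le\tau:=4\nu\sum_i\big(e^{4\mu_i^2}-1\big).\tag{3}$$
To see this, put $\ell(y)=e^{\mu_iy-\mu_i^2/2}$ and $w=e^{\mu_i^2}$. The density of $Y_{i1}$ with respect to $N(0,1)$ is $1-\nu+\nu\ell$, and $h_i=\sqrt{\nu(1-\nu)}\,(\ell-1)/(1-\nu+\nu\ell)$. Under $N(0,1)$, the fourth moment of $\ell-1$ is
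$$w^6-4w^3+6w-3=(w-1)^2(w^4+2w^3+3w^2-3).$$
Hence $Eh_i^4\le12\nu^2w^4(w-1)^2$, which gives (3).

Now append a channel with $\mu_i=0$ which returns the constant vector. There are then $p'=p+1$ channels, the sums in (3) are unchanged, and the enlarged span $\mathcal S'$ satisfies
$$\mathrm{dist}(\beta,\mathcal S)^2\ge\nu(1-\nu)\,\mathrm{dist}(\chi,\mathcal S')^2.$$
By rescaling we may assume $\|G_i\|_{op}\le1$. For $\lambda>0$, put
$$\Delta_\lambda=\min_{w_i\in\mathbb R^L}\Big\{\Big\|\chi-\sum_iG_iw_i\Big\|^2+\lambda\sum_i\|w_i\|^2\Big\}.$$
As $\lambda\downarrow0$, dominated convergence gives $E\Delta_\lambda\to E\,\mathrm{dist}(\chi,\mathcal S')^2$. It therefore suffices to bound $E\Delta_\lambda/N$ from below.

The next lemma deals with cancellations. It contracts a few directions so that no fixed direction carries much of any normalized output. The fixed-point equation is a regularized form of that of Tyler (1987); see Sun et al. (2014). A related normalization was used for lower bounds by Forster (2002).

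**Lemma 1.** *For any $\lambda,\kappa>0$, there are a deterministic matrix $0\prec A\preceq I$ and $N\times L$ matrices $Q_i=Q_i(Y_i)$ with $\|Q_i\|_{op}\le1$ such that*
$$A^2+\kappa\Gamma=I,\qquad\text{where }\ \Gamma=\sum_iE\,Q_iQ_i^T,\tag{4}$$
*and*
$$\Delta_\lambda\ge\inf_{x_i\in\mathbb R^L}\Big\{\Big\|A\chi-\sum_iQ_ix_i\Big\|^2+\sum_i\big(\|x_i\|^2-\|Q_ix_i\|^2\big)\Big\}.\tag{5}$$

**Proof.** The continuous map
$$B\mapsto I+\kappa\sum_iE\big[G_i(\lambda I+G_i^TB^{-1}G_i)^{-1}G_i^T\big]$$
sends the compact convex set $\{I\preceq B\preceq(1+\kappa p'/\lambda)I\}$ into itself. By Brouwer's theorem it has a fixed point $B$. Put
$$A=B^{-1/2},\qquad T_i=(\lambda I+G_i^TA^2G_i)^{1/2},\qquad Q_i=AG_iT_i^{-1}.$$
Then $Q_i^TQ_i\preceq I$. Multiplying the fixed-point equation by $A$ on both sides gives (4). For (5), apply the contraction $A$ to $\chi-\sum_iG_iw_i$ and set $x_i=T_iw_i$. We have $AG_iw_i=Q_ix_i$ and $\lambda\|w_i\|^2=\|x_i\|^2-\|Q_ix_i\|^2$. □

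Let $M=M(\beta)=\sum_iE(Q_iQ_i^T\mid\beta)$. The $Q_i$ are independent given $\beta$. So, for any orthogonal projection $P$ depending only on $\beta$,
$$E\Big(\sum_{i\ne i'}\|Q_i^TPQ_{i'}\|^2\ \Big|\ \beta\Big)\le\|PMP\|^2.\tag{6}$$
The products $\chi_S=\prod_{m\in S}\chi_m$, for $S\subset\{1,\dots,N\}$, form an orthonormal basis of the functions of $\beta$. For a bounded function $U$ of $Y_i$, conditioning on $Y_i$ gives
$$E(U\chi_S)=E\Big(U\prod_{m\in S}h_i(Y_{im})\Big).\tag{7}$$

#### 2.2.2. A finite-sample bound

**Proposition 1.** *In model (2),*
$$D_{N,1}\ge1-8\tau-\frac{14p}{\sqrt N}-3\sqrt{\frac p{N\nu}}.$$

**Proof.** Apply Lemma 1 with $\kappa=\sqrt{12N}$. Here each $Q_i$ is a vector. Put $U_i=Q_iQ_i^T$, so that $\|U_i\|\le1$. By (4),
$$\|\Gamma\|^2\le\|\Gamma\|_{op}\,\mathrm{tr}\,\Gamma\le p'/\kappa.$$
The main step is to prove
$$E\|M\|^2\le3\|\Gamma\|^2+11\tau^2.\tag{8}$$

For a family $\zeta=(\zeta_i)$ of centred functions with $\|\zeta_i\|_{L^2}\le1$, define
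$$M_S(\zeta)=\sum_iE\Big(U_i\prod_{m\in S}\zeta_i(Y_{im})\Big).$$
For each $i$, the products are orthogonal and have norms $\|\zeta_i\|_{L^2}^{|S|}$. The inequalities of Bessel and Minkowski therefore give
$$\Big(\sum_{|S|\ge k}\|M_S(\zeta)\|^2\Big)^{1/2}\le\sum_i\|\zeta_i\|_{L^2}^k.\tag{9}$$
By (7) and Parseval's identity, $E\|M\|^2=\sum_S\|M_S(h)\|^2$. The empty set contributes $\|\Gamma\|^2$. By (9) and (3), the sets with $|S|\ge2$ contribute at most $\tau^2$.

For singletons we use positivity. Let $\zeta_i$ be $h_i1_{\{|h_i|\le1/2\}}$ minus its mean. Then
$$|\zeta_i|\le1,\qquad\|\zeta_i\|_{L^2}\le\rho_i,\qquad\|h_i-\zeta_i\|_{L^2}\le\min\big(\rho_i,\,2\|h_i\|_{L^4}^2\big).$$
For every $e\in\{-1,1\}^N$, the matrix
$$\Psi(e)=\sum_iE\Big(U_i\prod_m\big(1+e_m\zeta_i(Y_{im})\big)\Big)=\sum_SM_S(\zeta)\prod_{m\in S}e_m$$
is positive semidefinite. Hence $\langle\Psi(e),\Psi(-e)\rangle\ge0$. Averaging over $e$ gives $\sum_S(-1)^{|S|}\|M_S(\zeta)\|^2\ge0$, so by (9),
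$$\sum_{|S|=1}\|M_S(\zeta)\|^2\le\|\Gamma\|^2+\tau^2.$$
For singletons, $M_S(h)=M_S(\zeta)+M_S(h-\zeta)$. Also $\sum_{|S|=1}\|M_S(h-\zeta)\|^2\le4\tau^2$, by (9) and (3). The singletons thus contribute at most $2\|\Gamma\|^2+10\tau^2$, and (8) follows.

Let $H$ be the matrix with entries $\langle Q_i,Q_{i'}\rangle$ off the diagonal and zeros on it. Let $b_i=\langle A\chi,Q_i\rangle$. The expression minimized in (5) equals
$$\|A\chi\|^2-2\langle b,x\rangle+x^T(I+H)x.$$
On the event $\mathcal E=\{\|H\|\le1/2\}$, it is at least $\|A\chi\|^2-2\|b\|^2$. Using (4) and $\Delta_\lambda\ge0$, we obtain
$$\Delta_\lambda\ge\|\chi\|^21_{\mathcal E}-\kappa\chi^T\Gamma\chi-2\|b\|^2.\tag{10}$$

We bound the three terms in turn. By (6) and (8), $P(\mathcal E^c)\le12p'/\kappa+44\tau^2$. Since $E\chi_1^4\le1/\nu$,
$$E\|\chi\|^21_{\mathcal E}\ge N\big(1-12p'/\kappa-44\tau^2\big)-\sqrt{N/\nu}.$$
Next, $E\chi^T\Gamma\chi=\mathrm{tr}\,\Gamma\le p'$. Finally, given $Y_i$, the $\chi_m$ are independent with means $h_i(Y_{im})$ and variances at most $1/(2\nu)$. Since $\|AQ_i\|\le1$, this gives $Eb_i^2\le N\rho_i^2+1/(2\nu)$. Substituting in (10),
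$$\frac{E\Delta_\lambda}N\ge1-2\tau-44\tau^2-\frac{7p'}{\sqrt N}-\frac{p'}{N\nu}-\frac1{\sqrt{N\nu}}.$$
The stated bound is trivial unless $\tau\le1/8$ and $p\le N\nu$. In that case it follows from the last display, because $p'\le2p$. □

#### 2.2.3. The exact limit

To treat several outputs per channel, we need a correlation bound that holds with high probability. Its proof adapts the usual argument for the level-$k$ inequalities (O'Donnell, 2014, Chapter 9).

**Lemma 2.** *Fix $\nu$, $i$ and $\mu_i$, and let $N\to\infty$. Let $u=u_N(Y_i)$ and $v=v_N(\beta)$ take values in the unit ball of $\mathbb R^N$. If $\|Euu^T\|_{op}\to0$, then $P(|\langle u,v\rangle|>\rho_i+\delta)\to0$ for every $\delta>0$.*

**Proof.** If $\rho_i=0$, then $\mu_i=0$, so $u$ and $v$ are independent and $E\langle u,v\rangle^2\to0$. Otherwise put $\xi_m=h_i(Y_{im})/\rho_i$ and $\xi_S=\prod_{m\in S}\xi_m$. The $\xi_m$ are independent and centred, have unit variance, and are bounded by a constant $c\ge1$.

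Fix an even integer $k$. Expanding $v^{\otimes k}$ in the basis $\chi_S$ and using (7), we get
$$E\langle u,v\rangle^k=\sum_S\rho_i^{|S|}\big\langle E(u^{\otimes k}\xi_S),E(v^{\otimes k}\chi_S)\big\rangle\le\rho_i^k+\sqrt{w_N},$$
where $w_N=\sum_{|S|<k}\|E(u^{\otimes k}\xi_S)\|^2$. It suffices to show that $w_N\to0$. The lemma then follows from Markov's inequality on letting $k\to\infty$.

Bonami's inequality states that a polynomial $P$ of degree at most $l$ in independent symmetric signs satisfies $\|P\|_{L^t}\le(t-1)^{l/2}\|P\|_{L^2}$ for $t\ge2$ (O'Donnell, 2014, Theorem 9.21). Each $\xi_m/c$ is the conditional mean of a symmetric sign. By Jensen's inequality, multilinear polynomials of degree less than $k$ in the $\xi_m$ therefore satisfy $\|P\|_{L^t}^2\le(c^2t)^{k-1}\|P\|_{L^2}^2$. By duality and Hölder's inequality, for any square integrable function $f$ of $Y_i$,
$$\sum_{|S|<k}(Ef\xi_S)^2\le(c^2t)^{k-1}\big(\|f\|_{L^1}^2\big)^{1-2/t}\big(\|f\|_{L^2}^2\big)^{2/t}.\tag{11}$$

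Take $f=\exp(\sqrt t\langle\omega,u\rangle-t\|u\|^2/2)$ and average (11) over a standard Gaussian vector $\omega$. We have
$$E_\omega f(y)f(y')=e^{t\langle u(y),u(y')\rangle}=\sum_{l\ge0}\frac{t^l}{l!}\big\langle u(y)^{\otimes l},u(y')^{\otimes l}\big\rangle.$$
So the left side of (11) has average at least $t^kw_N/k!$. Applying Hölder's inequality on the right gives
$$\frac{t^k}{k!}\,w_N\le(c^2t)^{k-1}\big(Ee^{t\langle u,u'\rangle}\big)^{1-2/t}e^2,$$
where $u'$ is an independent copy of $u$. The last expectation tends to 1, because $|\langle u,u'\rangle|\le1$ and $E\langle u,u'\rangle^2\le\|Euu^T\|_{op}$. Thus $\limsup w_N\le k!\,c^{2k-2}e^2/t$. Let $t\to\infty$. □

**Proposition 2.** *For fixed $p$, $L$ and $\nu$,*
$$\lim_{N\to\infty}D_{N,L}=\Big(1+\sum_i\frac{\rho_i^2}{1-\rho_i^2}\Big)^{-1},\tag{12}$$
*uniformly for $(\mu_i)$ in bounded sets. For every $N$, this value is achieved by coordinatewise denoisers and fixed weights.*

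**Proof.** We have $h_i(Y_{im})=\rho_i^2\chi_m+e_{im}$, where $E(e_{im}\mid\beta)=0$. For fixed $m$, the $e_{im}$ are uncorrelated and have variances $\rho_i^2(1-\rho_i^2)$. The best linear predictor of $\chi_m$ from the $h_i(Y_{im})$ therefore has the mean squared error in (12). Absorbing the mean $\nu$ into one output proves the last assertion, and hence the upper bound.

For the lower bound, take any sequence of maps $G_i$. For each $N$, choose $\lambda$ so that $E\Delta_\lambda\le E\,\mathrm{dist}(\chi,\mathcal S')^2+1$, and apply Lemma 1 with $\kappa=\sqrt N$. By (4), $\|\Gamma\|_{op}\to0$. Since $\mathrm{tr}\,\Gamma\le p'L$, we also have $\|A\chi\|^2/N\to1$ in probability.

Fix a small $\delta>0$. Let $\Pi=\Pi(\beta)$ be the projection onto the span of $A\chi$ and of the eigenvectors of $M$ with eigenvalue above $\delta^3/(p'L)$. Since $\mathrm{tr}\,M\le p'L$, the rank of $\Pi$ is at most an integer $k_0$ independent of $N$. For the same reason, $\|(I-\Pi)M(I-\Pi)\|^2\le\delta^3$. By (6), with probability at least $1-\delta$,
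$$\sum_{i\ne i'}\|Q_i^T(I-\Pi)Q_{i'}\|^2\le\delta^2.\tag{13}$$

Write $\Pi=OO^T$, where $O=O(\beta)$ is $N\times k_0$. For fixed unit vectors $x\in\mathbb R^L$ and $z\in\mathbb R^{k_0}$, Lemma 2 applies to $Q_ix$ and $Oz$. Taking $x$ and $z$ in finite nets, we find that with probability tending to 1,
$$\|\Pi Q_i\|_{op}\le\tilde\rho_i:=\rho_i+\delta\quad\text{for all }i.\tag{14}$$

Split each $Q_ix_i$ along $\Pi$ and $I-\Pi$. The expression in (5) becomes
$$\Big\|A\chi-\sum_i\Pi Q_ix_i\Big\|^2+\sum_i\big(\|x_i\|^2-\|\Pi Q_ix_i\|^2\big)+\sum_{i\ne i'}x_i^TQ_i^T(I-\Pi)Q_{i'}x_{i'}.$$
Under (13) and (14), this is at least
$$\Big(\|A\chi\|-\sum_i\tilde\rho_i\|x_i\|\Big)_+^2+\sum_i(1-\tilde\rho_i^2-\delta)\|x_i\|^2\ \ge\ \|A\chi\|^2\Big(1+\sum_i\frac{\tilde\rho_i^2}{1-\tilde\rho_i^2-\delta}\Big)^{-1},$$
by the Cauchy–Schwarz inequality. Letting $N\to\infty$ and then $\delta\to0$ proves (12).

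Finally, a channel can simulate one with smaller $|\mu_i|$ by scaling its data and adding noise. Randomization does not lower the infimum, so $D_{N,L}$ is a nonincreasing function of each $|\mu_i|$. The limit is continuous, and hence the convergence is uniform on bounded sets. □

#### 2.2.4. Lower bound for Besov balls

**Proposition 3.** *Suppose that $\Sigma\succeq\sigma^2I$. There is a finite number $N(p,L)$ such that, if $N(p,L)\le N_*\le n$, every denoise-then-mix procedure with $L$ outputs per channel satisfies*
$$\sup_{F\in\mathcal F_C(p,d)}R(F,\hat F)\ge2^{-16}\sigma^2dN_*.$$
*One can take $N(p,1)=K_0p^2$, where $K_0$ is an absolute constant.*

**Proof.** Choose $j$ so that $N=2^j$ lies in $(N_*/8,N_*/4]$. This block is not the finest one. Set
$$(\nu,\mu^2)=\Big(\frac d{64p},\frac1{16}\Big)\ \text{ if }r<2,\qquad(\nu,\mu^2)=\Big(\frac12,\frac d{512p}\Big)\ \text{ if }r\ge2.$$
In both cases $\nu\mu^2=2^{-10}d/p$ and $\mu(2\nu)^{1/r}\le(d/p)^{1/s}$.

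Take disjoint sets $I_1,\dots,I_d$ of $k=\lfloor p/d\rfloor$ channels each. Let $a^l\in\mathbb R^p$ have random signs on $I_l$ and zeros elsewhere. Let $\beta^l\in\{0,1\}^N$ have Bernoulli($\nu$) entries. All these variables are independent. Define $F$ by
$$F_{[j]}=\sigma\mu\sum_{l=1}^d\beta^l(a^l)^T,$$
with all other blocks equal to zero.

Let $\Omega$ be the event that each $\beta^l$ has at most $2N\nu$ nonzero entries. Chebyshev's inequality gives $P(\Omega^c)\le d/(N\nu)$. On $\Omega$ we have $F\in\mathcal F_C(p,d)$, because by (1)
$$\sigma N^{\alpha+1/2}\mu(2\nu)^{1/r}\le\sigma N_*^{\alpha+1/2}(d/p)^{1/s}=C\sqrt n.$$
Let $\mathcal S$ be the column span of $\check X_{[j]}$. Whatever is done in Step 3,
$$\|\hat F-F\|^2\ge k\sigma^2\mu^2\sum_l\mathrm{dist}(\beta^l,\mathcal S)^2.\tag{15}$$

Write $\varepsilon=\sigma Z+\varepsilon'$, where $Z$ has independent standard Gaussian entries and is independent of $\varepsilon'$. Fix $l$ and condition on all the underlying variables except $\beta^l$ and $Z_{[j]}$. This fixes $V$ and the maps of Step 2. After a known shift and division by $\sigma$, the $i$th column of $X_{[j]}V$ follows model (2) with $\mu_i=\mu b_i$, where $b=V^Ta^l$. The other blocks are fixed, so the outputs of channel $i$ are functions of $Y_i$.

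The finest block is pure noise, so $V$ is independent of $a^l$. Given $V$, the Rademacher sum $b_i$ has variance $v_i\le1$, and $\sum_iv_i=k$. Its even moments are at most those of $N(0,v_i)$. Since $8\mu^2\le1/2$,
$$E\big(e^{4\mu^2b_i^2}\mid V\big)\le(1-8\mu^2v_i)^{-1/2}\le1+8\mu^2v_i.$$
It follows that $E\tau\le32\nu\mu^2k\le1/32$.

We claim that $D_{N,L}\ge7/8-8\tau$ once $N_*\ge N(p,L)$. For $L=1$ this follows from Proposition 1 with $K_0$ large, since $N\ge K_0p^2/8$ and $N\nu\ge K_0pd/512$. For general $L$ it follows from Proposition 2. Indeed, the limit (12) is at least $1-8\tau$ by (3), we have $|\mu_i|\le\sqrt p$, and $\nu$ takes finitely many values for given $p$.

Averaging over the conditioning, we get
$$E\,\mathrm{dist}(\beta^l,\mathcal S)^2\ge\tfrac58N\nu(1-\nu)\ge\tfrac5{16}N\nu.$$
The contribution of $\Omega^c$ is at most $E\|\beta^l\|^21_{\Omega^c}\le d+\sqrt{N\nu}$. This is at most $N\nu/16$ when $N_*\ge K_0p^2$ with $K_0$ large, which we may assume. By (15) and $dk\ge p/2$,
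$$\sup_FR(F,\hat F)\ge E\,1_\Omega\|\hat F-F\|^2\ge dk\,\sigma^2\mu^2\,\frac{N\nu}4\ge2^{-16}\sigma^2dN_*.\qquad\square$$

**Remark 1.** For $r<2$, the difficult signals have a proportion of order $d/p$ of nonzero coefficients in one block, each of order $\sigma$. When $p/d$ is large, pooling the channels reveals these coefficients, but no single channel can locate them. The proposition shows that linear recombination cannot make up for this afterwards.

## 3. The order of thresholding and PCA

### 3.1. PCA after thresholding

Write $x_j=2^j/N_*$. The following procedure is denoise-then-mix, with $V=I$ and $L=1$.

- *Step* 1: Soft-threshold the entries of $X_{[j]}$ at level $t_j$, where $t_j=0$ if $x_j\le1$ and $t_j=4\sigma\sqrt{\log(ex_j)}$ otherwise.
- *Step* 2: Invert the wavelet transform to obtain $\check X$.
- *Step* 3: Return a best approximation $\hat F$ of $\check X$ of rank at most $d$, that is, its uncentred PCA with $d$ components.

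**Proposition 4.** *If $\Sigma\preceq\sigma^2I$ is positive definite and $N_*\ge p^2$, this estimator satisfies*
$$\sup_{F\in\mathcal F_C(p,d)}R(F,\hat F)\le K\sigma^2dN_*.$$

**Proof.** Write $W\check X=WF+B+\Xi$, where $B$ is deterministic and $\Xi$ has independent centred rows $\Xi_m$. Since $\|\check X-\hat F\|\le\|\check X-F\|$ and $\hat F-F$ has rank at most $2d$,
$$\|\hat F-F\|^2\le2\langle B+\Xi,W(\hat F-F)\rangle\le2\big(\|B\|+\sqrt{2d}\,\|\Xi\|_{op}\big)\|\hat F-F\|.$$
Therefore
$$\|\hat F-F\|^2\le8\|B\|^2+16d\|\Xi\|_{op}^2.\tag{16}$$
By (1), and Hölder's inequality if $r>2$, each column $f$ of $F$ satisfies, for $j\ge1$,
$$\|f_{[j]}\|_{\ell_s}^s\le\sigma^s(d/p)N_*x_j^{-\gamma}.\tag{17}$$

The bias of soft thresholding at level $t$ is an odd 1-Lipschitz function of the mean $\theta$, bounded by $t$. Its square is thus at most $t^{2-s}|\theta|^s$. Summing with (17),
$$\|B\|^2\le\sigma^2dN_*\sum_{x_j>1}(t_j/\sigma)^{2-s}x_j^{-\gamma}\le K\sigma^2dN_*.$$

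Let $\pi_{mi}$ be the probability that entry $(m,i)$ of $WX$ exceeds its threshold in absolute value. If that entry has mean $\theta$ and lies in a block with $x_j>1$, then
$$\pi_{mi}\le(2|\theta|/t_j)^s+2(ex_j)^{-2}.$$
There are at most $2N_*$ other rows. Hence (17) gives $T:=\max_i\sum_m\pi_{mi}\le KN_*$.

The Gaussian Poincaré inequality states that $\mathrm{Var}\,g\le\sigma^2E\|\nabla g\|^2$ when the covariance is at most $\sigma^2I$. It gives $E\langle\Xi_m,v\rangle^2\le\sigma^2\sum_iv_i^2\pi_{mi}$, so $\|E\,\Xi^T\Xi\|_{op}\le\sigma^2T$. Applied to $\Xi_{mi}^2$, it gives
$$E\Xi_{mi}^4\le4\sigma^2\big(\pi_{mi}E\Xi_{mi}^4\big)^{1/2}+\sigma^4\pi_{mi},$$
whence $E\Xi_{mi}^4\le18\sigma^4\pi_{mi}$. By independence of the rows,
$$E\|\Xi^T\Xi-E\,\Xi^T\Xi\|^2\le\sum_mE\|\Xi_m\|^4\le18\sigma^4p^2T.$$
Thus $E\|\Xi\|_{op}^2\le\sigma^2(T+5p\sqrt T)\le K\sigma^2N_*$, and (16) completes the proof. □

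Propositions 3 and 4 match up to constants when $\Sigma$ has bounded condition number. For $L=1$ and fixed $C/\sigma$, their conditions hold whenever $n$ is large and $p\le n^c$, for some $c=c(\alpha,r)>0$.

**Remark 2.** Let $\Sigma=\sigma^2I$ be known, and suppose that $K_0p^2\le N_*<n/2$. Consider the procedure of Aminghafari et al. (2006) with $V=I$ and a final uncentred PCA with $d$ components. Choose their decomposition level $J$ so that
$$N_*<n2^{-J}\le2N_*.$$
This is the procedure above with each nonzero $t_j$ replaced by $t=\sigma\sqrt{2\log n}$. Separating the cases $|\theta|>\sigma^2/t$ and $|\theta|\le\sigma^2/t$ gives $\pi_{mi}\le(t|\theta|/\sigma^2)^s+2e/n$. The same proof then bounds the risk by $K\sigma^2dN_*\log n$. With this level, which decreases as $p/d$ grows, their procedure is within a logarithmic factor of the best in its class.

### 3.2. PCA before thresholding

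Let $d=1$ and $\Sigma=\sigma^2I$, and put $N_0=N_u\,p^{1/(2\alpha+1)}$. When all columns of $F$ are equal, the average of the channels is sufficient and has noise level $\sigma/\sqrt p$. The univariate lower bound, which is also the case $p=1$ of Proposition 3, then shows that every estimator has worst-case risk at least of order $\sigma^2N_0$, provided that $K_0\le N_0\le n$.

We check that this order is attained when PCA comes first. The construction follows the sparse PCA of Johnstone and Lu (2009); see also Yang et al. (2016). It serves here as a benchmark.

Rescale so that $3\sigma^2=1$. Draw independent standard Gaussian matrices $Z^1,Z^2,Z^3$, with average $\bar Z$, and put $X^l=X+Z^l-\bar Z$. These are three independent observations of $F$ in standard white noise. Let $\Lambda=\sqrt p+2\sqrt{\log n}$ and $N_1=N_0\Lambda^{2/\gamma}$.

- *Step* 1: Let $S$ index the rows of $WX^1$ that lie in a block with $2^j\le N_1$ or have norm above $2\Lambda$.
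- *Step* 2: Let $\hat v$ be a leading unit right singular vector of the rows $S$ of $WX^2$.
- *Step* 3: Denoise the single signal $X^3\hat v$ as in Section 3.1, with noise level 1 and radius $C\sqrt{3p}$. Call the result $\hat f$, and return $\hat F=\hat f\hat v^T$.

**Proposition 5.** *If $\Sigma=\sigma^2I$ and $N_0\ge p^2(p+\log n)^{1/\gamma}$, this estimator satisfies*
$$\sup_{F\in\mathcal F_C(p,1)}R(F,\hat F)\le K\sigma^2N_0.$$

**Proof.** Write $F=fa^T$ with $\|a\|=1$. Some $|a_i|$ is at least $p^{-1/2}$, so $f\in\mathcal F_{C\sqrt p}$. Let $\theta=Wf$, and let $\phi$ be the acute angle between the lines spanned by $a$ and $\hat v$. Then
$$\|\hat F-F\|^2\le\|\hat f-F\hat v\|^2+\|\theta_{S^c}\|^2+\|\theta_S\|^2\sin^2\phi.$$
The first term has expectation at most $KN_0$, by Proposition 4 for one channel, conditionally on $\hat v$.

Call a row fine if it lies in a block with $2^j>N_1$. As in (17), the sum of $|\theta_m|^s$ over fine rows is at most $KN_0\Lambda^{-2}$. If $m\notin S$, then $|\theta_m|\le2\Lambda+\|z_m\|$, where $z_m$ is the noise in row $m$ of $WX^1$. Hence
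$$\theta_m^2P(m\notin S)\le\min(\theta_m^2,9\Lambda^2)\le(3\Lambda)^{2-s}|\theta_m|^s,$$
and so $E\|\theta_{S^c}\|^2\le KN_0$. By Gaussian concentration, a fine row with $|\theta_m|\le\Lambda$ is selected with probability at most $n^{-2}$. Thus $E|S|\le KN_1$.

For the third term, condition on $S$ and assume $\theta_S\ne0$. Step 2 uses a matrix $Y=\theta_Sa^T+Z$, with $Z$ standard Gaussian. The matrix $\hat v\hat v^T-aa^T$ has eigenvalues $\pm\sin\phi$ and otherwise zeros. Its inner product with $Y^TY$ is nonnegative. With $y=\|\theta_S\|\sin\phi$ and $z=Z^T\theta_S/\|\theta_S\|$, this gives
$$y^2\le2y\|z\|+2\big\|Z^TZ-|S|I\big\|.$$
Hence $y^2\le4\|z\|^2+4\|Z^TZ-|S|I\|$. Given $S$, the last norm has second moment $|S|(p^2+p)$. Therefore
$$Ey^2\le4p+4p\sqrt{2E|S|}\le Kp\sqrt{N_1}\le KN_0.\qquad\square$$

For $d=1$, under the conditions of Propositions 3–5, the best denoise-then-mix risk thus exceeds the minimax risk by a factor of order
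$$N_*/N_0=p^{(2/r-1)_+/(2\alpha+1)}.$$
This factor is unbounded exactly when $r<2$, which is also the range in which wavelet shrinkage improves on the rate of linear smoothing (Donoho and Johnstone, 1998).

### 3.3. An example

Take $\alpha=r=1$ and $q=\infty$. This Besov space contains the functions of bounded variation, such as the test signal "Blocks". Table 1 gives the resulting orders.

**Table 1.** Best worst-case risk for $d=1$, $L=1$, $C=1$, $\Sigma=I$, large $n$ and $p\le n^{1/12}$

| Method | Order of the risk | Gain over separate denoising |
|---|---|---|
| Each channel separately | $p\,n^{1/3}$ | $1$ |
| Denoising, then PCA or any linear mixing | $p^{2/3}n^{1/3}$ | $p^{1/3}$ |
| PCA, then denoising (minimax) | $p^{1/3}n^{1/3}$ | $p^{2/3}$ |

Here a final PCA gives the square root of the available gain. No choice of univariate denoisers or mixing weights improves this order.

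## 4. Conclusion

For well-conditioned noise and $p$ at most a small power of $n$, we have found the exact order of the risk of channelwise denoising followed by linear mixing over Besov balls. Soft thresholding followed by ordinary PCA attains it. For rank one and $r<2$, it misses the minimax risk by a power of $p$, and exchanging the two steps closes the gap.

Three questions remain. We do not know whether the condition $N_*\ge K_0p^2$ can be weakened to $N_*\ge K_0p$. For $L>1$, our proof gives no explicit value of $N(p,L)$. Finally, the estimators of Section 3 use the regularity, the radius, the rank and the noise level, and we have not studied adaptation to these parameters.
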